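# A Short Proof of the Generalization Bound for Confidence-Guided Self-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual self-training carries a classifier across a sequence of unlabeled domains by repeatedly fitting its own filtered predictions. Heidarizadeh, Awad, Cai and Atia (2026) bound the resulting excess risk by a sum of coverage, pseudo-label, sampling, shift and regularization terms. Their proof combines a five-term risk decomposition with a quoted two-sided uniform convergence theorem.

We derive the bound, with smaller constants, from one pointwise inequality and one exponential moment. The tools are Jensen's inequality, Markov's inequality and $\cosh u\le e^{u^2/2}$. The argument also repairs a normalization step in the original proof. For the usual classification losses, a few more lines show that shift can be measured on inputs alone and that only the final round's pseudo-label error is needed.

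## 1 INTRODUCTION

In gradual domain adaptation (GDA), a learner has labels on a source domain and must predict on a distant target, with unlabeled intermediate domains in between. Self-training handles these domains in turn: the current classifier labels a new batch, a filter discards unreliable predictions, and the next classifier is fitted to what remains.

Theorem 1 of Heidarizadeh et al. (2026) bounds the risk of this procedure. Its proof passes from the true risk of the new classifier down to its empirical pseudo-risk, across to that of the old classifier, and back up. This route needs deviation bounds in both directions. It also compares risks that are normalized differently.

This paper works throughout with the *difference* between the losses of consecutive classifiers. Only the upper tail of one random variable then matters, and the normalization becomes a common factor that is at most one.

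**Contributions.**

- **A short, self-contained proof.** We prove the bound for every bounded Lipschitz loss and every filter, with a smaller sampling constant. The whole argument is in Appendices A and B. It quotes no generalization, concentration or duality theorem.
- **Both readings of the shift term.** The original statement leaves open whether the Wasserstein distance compares joint laws or input marginals. Theorem 1 treats joint laws, as the original proof requires. Theorem 2 proves a stronger bound for input marginals when the predicted class has the smallest loss. Without a condition on the loss, the marginal reading is false.

## 2 RELATED WORK

**Gradual domain adaptation.** Kumar et al. (2020) gave a bound for gradual self-training that is exponential in the number of rounds. Wang et al. (2022) and He et al. (2024) obtained additive bounds by summing Wasserstein estimates along the path, a scheme we also use. These results do not involve filtering. The only proof of the filtered bound that we know is that of Heidarizadeh et al. (2026).

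**Rademacher bounds.** The usual proof combines symmetrization with the inequality of McDiarmid (1989); see Bartlett and Mendelson (2002) and Mohri et al. (2018). Our probabilistic ingredients are also known. Symmetrization inside a convex function is classical (van der Vaart and Wellner, 1996, Section 2.3). Panchenko (2003) used symmetrization to reduce concentration of empirical processes to the discrete cube. Sachs et al. (2023) applied bounded differences to the signs under an almost-sure complexity bound. Our inequality (6) is the two-point case of Hoeffding's lemma, and iterating it is the simplest case of the bounded-differences method.

**Unlabeled loss.** Theorem 2 tracks the loss of a classifier on its own predictions. This idea comes from Kumar et al. (2020, Appendix A), who use the unlabeled ramp loss to analyze self-training without shift. We carry it through shift, filtering and finite samples.

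## 3 SETUP AND NOTATION

Let $\mathcal X\subseteq\mathbb R^d$ carry a metric $\mathsf d$, and let $\mathcal Y=\{1,\dots,C\}$. The class $\mathcal H$ consists of maps from $\mathcal X$ to the probability simplex on $\mathcal Y$. The domains $\mu_0,\dots,\mu_K$ are laws on $\mathcal X\times\mathcal Y$, with input marginals $\nu_0,\dots,\nu_K$. As usual, suprema over $\mathcal H$ are assumed measurable.

**Filtering and training.** Start from $h_0\in\mathcal H$. At round $k$, the past determines the pseudo-label $\tilde y_k(x)=\arg\max_j h_{k-1,j}(x)$ and an acceptance rule $\mathsf A_k:\mathcal X\to\{0,1\}$, such as a confidence or margin threshold. The coverage is $\rho_k=\mathbb E_{\nu_k}\mathsf A_k$.

A fresh i.i.d. batch is drawn from $\nu_k$. Its accepted points $x_1,\dots,x_{n_k}$, with their pseudo-labels, form $\tilde S_k$. For a fixed $\lambda\ge0$,

$$
h_k\in\arg\min_{h\in\mathcal H}\Big\{\frac1{n_k}\sum_{i=1}^{n_k}\ell\big(h(x_i),\tilde y_k(x_i)\big)+\lambda\|h\|^2\Big\}.\tag{1}
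$$

Given the past and $n_k$, the accepted points are i.i.d. from $Q_k:=\nu_k(\,\cdot\mid\mathsf A_k=1)$. If some $n_k=0$, the bounds below are read as infinite.

**Definition 1 (Risks and pseudo-labeling error).** The true risk, masked true risk and pseudo-risk are

$$
\begin{aligned}
\mathcal E_{\mu_k}(h)&=\mathbb E_{\mu_k}\big[\ell(h(x),y)\big],\\
\overline{\mathcal E}_k(h)&=\mathbb E_{\mu_k}\big[\mathsf A_k(x)\,\ell(h(x),y)\big],\\
\widehat{\mathcal E}_k(h)&=\mathbb E_{\nu_k}\big[\mathsf A_k(x)\,\ell(h(x),\tilde y_k(x))\big].
\end{aligned}
$$

The pseudo-labeling error is $\varepsilon_k=\max_{h\in\{h_k,h_{k-1}\}}|\overline{\mathcal E}_k(h)-\widehat{\mathcal E}_k(h)|$.

**Definition 2 (Rademacher complexity).** With $\sigma$ uniform on $\{-1,1\}^{n_k}$,

$$
\widehat{\mathfrak R}_k=\frac1{n_k}\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i=1}^{n_k}\sigma_i\,\ell\big(h(x_i),\tilde y_k(x_i)\big).
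$$

**Definition 3 (Wasserstein distance).** $W_1$ is the infimum of the expected distance over all couplings. For input marginals the distance is $\mathsf d$. For joint laws it is

$$
\bar{\mathsf d}\big((x,y),(x',y')\big)=\mathsf d(x,x')+\kappa\,\mathbf 1\{y\ne y'\},
$$

with any $\kappa\in[1/L,\infty]$, where $L>0$ is the Lipschitz constant in Theorem 1. The choice $\kappa=\infty$ gives label-preserving transport.

A $[0,1]$-valued loss that is $L$-Lipschitz in $x$ is $L$-Lipschitz in $(x,y)$ for $\bar{\mathsf d}$. We use nothing else about $\bar{\mathsf d}$, so any joint metric with this property may replace it. The shift step of the original proof needs the same property.

## 4 GENERALIZATION BOUND VIA LOSS DIFFERENCES

**Theorem 1 (Generalization bound).** *Suppose that $\ell$ takes values in $[0,1]$ and that $x\mapsto\ell(h(x),y)$ is $L$-Lipschitz for all $h\in\mathcal H$ and $y\in\mathcal Y$. Suppose also that, almost surely, $\|h_k\|\le B$ for $0\le k\le K$ and $\widehat{\mathfrak R}_k\le C_r/\sqrt{n_k}$ for $1\le k\le K$. For $\delta\in(0,1)$, put*

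$$
c_\delta=2C_r+4\sqrt{\frac{\log(K/\delta)}2}.
$$

*Then, with probability at least $1-\delta$,*

$$
\mathcal E_{\mu_K}(h_K)-\mathcal E_{\mu_0}(h_0)\le\sum_{k=1}^K\Big((1-\rho_k)+2\varepsilon_k+\frac{c_\delta}{\sqrt{n_k}}+LW_1(\mu_k,\mu_{k-1})+\lambda B^2\Big).
$$

The original theorem has the larger constant $C_\delta=4C_r+6\sqrt{\log(2K/\delta)/2}$ in place of $c_\delta$, so it follows. Sampling enters only through the next lemma.

**Lemma 1 (One training step).** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$, every round satisfies*

$$
\widehat{\mathcal E}_k(h_k)-\widehat{\mathcal E}_k(h_{k-1})\le s_k:=\frac{c_\delta}{\sqrt{n_k}}+\lambda B^2.\tag{2}
$$

The two proofs of the theorem compare as follows.

| Step | Original proof | This proof |
|---|---|---|
| Accounting per round | A shift term and five further terms, two of which are split again | The pointwise inequality (3) |
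| Shift | The easy direction of Kantorovich–Rubinstein duality | Part of (3) |
| Deviations | Upper and lower tails | One upper tail |
| Concentration | A quoted theorem, whose standard proof applies McDiarmid's inequality to both the deviation and the empirical complexity | The two-point inequality (6), iterated over the signs |

**Remark 1 (Normalization).** The original proof asserts that the empirical average in (1) concentrates around $\widehat{\mathcal E}_k(h)$. Its conditional mean is in fact $\widehat{\mathcal E}_k(h)/\rho_k$. For $\ell\equiv1$, the gap is $1-\rho_k$ at every sample size. In our proof, $\rho_k$ multiplies the whole bound (4) and can be dropped.

## 5 LABEL-FREE CONTROL OF DOMAIN SHIFT

Heidarizadeh et al. (2026) define $W_1$ for laws on $\mathcal X$, so their shift term could also be read as $W_1(\nu_k,\nu_{k-1})$. Their proof does not cover that reading, because a classifier's risk can change while the input marginal stays fixed. Lemma 1 covers it under a natural condition.

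**Assumption 1 (The predicted class has least loss).** *For every $h\in\mathcal H$ and $x\in\mathcal X$, the class predicted by $h$ at $x$ minimizes $j\mapsto\ell(h(x),j)$.*

This holds for truncated cross-entropy, the normalized Brier loss and the ramp loss.

**Theorem 2 (Bound with input shift).** *Under the hypotheses of Theorem 1 and Assumption 1, with probability at least $1-\delta$,*

$$
\mathcal E_{\mu_K}(h_K)-\mathcal E_{\mu_0}(h_0)\le\varepsilon_K+\sum_{k=1}^K\Big((1-\rho_k)+\frac{c_\delta}{\sqrt{n_k}}+LW_1(\nu_k,\nu_{k-1})+\lambda B^2\Big).
$$

Since $\varepsilon_K\le2\sum_k\varepsilon_k$, this implies the original inequality with marginal distances. Earlier labeling mistakes can still matter, but only through their effect on the terms shown, in particular $\varepsilon_K$.

**Remark 2 (A condition on the loss is needed).** Let $\mathcal X$ be one point, let $\mathcal H$ contain only $h=(1,0)$, and let $\ell(p,y)=p_y$. Take $K=1$ and $\lambda=0$, and accept every sample. Give $\mu_0$ the label 2 and $\mu_1$ the label 1. The excess risk is $1$, whereas $1-\rho_1$, $\varepsilon_1$, $\widehat{\mathfrak R}_1$ and $W_1(\nu_1,\nu_0)$ all vanish. For arbitrary losses, the marginal reading therefore fails once $n_1$ is large.

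## 6 CONCLUSION

The generalization bound for filtered self-training follows by integrating a pointwise comparison of consecutive losses and estimating one exponential moment. For ordinary classification losses, the same estimate gives a bound that involves no intermediate labels.

**Limitations and directions.** The main argument treats the accepted points as conditionally i.i.d., as the original proof does. Appendix D extends it to a percentile threshold computed from the training batch, provided the score has no atoms. Same-batch thresholds with ties, or with class-wise quotas, are not treated here.

---

# Supplementary Materials

## A Proof of the Generalization Bound

Recall that Theorem 1 charges round $k$ the amount $(1-\rho_k)+2\varepsilon_k+s_k+LW_1(\mu_k,\mu_{k-1})$.

*Proof.* Work on the event of Lemma 1, and write $u_k(x,y)=\ell(h_k(x),y)$. Since $u_k-u_{k-1}\le1$ and $u_{k-1}$ is $L$-Lipschitz, all points $z=(x,y)$ and $z'$ satisfy

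$$
u_k(z)-u_{k-1}(z')\le\big(1-\mathsf A_k(x)\big)+\mathsf A_k(x)\big(u_k(z)-u_{k-1}(z)\big)+L\,\bar{\mathsf d}(z,z').\tag{3}
$$

Integrate against a coupling of $z\sim\mu_k$ and $z'\sim\mu_{k-1}$. The middle term has mean $\overline{\mathcal E}_k(h_k)-\overline{\mathcal E}_k(h_{k-1})$, which is at most $2\varepsilon_k+s_k$ by Definition 1 and (2). Taking the infimum over couplings gives

$$
\mathcal E_{\mu_k}(h_k)-\mathcal E_{\mu_{k-1}}(h_{k-1})\le(1-\rho_k)+2\varepsilon_k+s_k+LW_1(\mu_k,\mu_{k-1}).
$$

Sum over $k$. □

## B Proof of the Training Lemma

Recall Lemma 1: with probability at least $1-\delta$, we have $\widehat{\mathcal E}_k(h_k)-\widehat{\mathcal E}_k(h_{k-1})\le s_k$ for all $k$.

*Proof.* Fix $k$, and condition on the past and on $n=n_k\ge1$. Define

$$
g_h(x)=\ell\big(h(x),\tilde y_k(x)\big)-\ell\big(h_{k-1}(x),\tilde y_k(x)\big)\in[-1,1],
\qquad
Z=\sup_{h\in\mathcal H}\sum_{i=1}^n\big(\mathbb E_{Q_k}g_h-g_h(x_i)\big).
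$$

Comparing $h_k$ with $h_{k-1}$ in (1) gives $\sum_i g_{h_k}(x_i)\le n\lambda B^2$. Hence

$$
\widehat{\mathcal E}_k(h_k)-\widehat{\mathcal E}_k(h_{k-1})=\rho_k\,\mathbb E_{Q_k}g_{h_k}\le\rho_k\big(Z/n+\lambda B^2\big).\tag{4}
$$

Since $\rho_k\le1$, a union bound over the rounds reduces the lemma to $\Pr(Z>c_\delta\sqrt n)\le\delta/K$.

Let $x_1',\dots,x_n'$ be an independent copy of the sample. For $\sigma\in\{-1,1\}^n$, set

$$
D(\sigma)=\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_i\big(g_h(x_i')-g_h(x_i)\big).
$$

Split the supremum between the two samples. The terms containing $h_{k-1}$ do not depend on $h$ and have mean zero in $\sigma$. The samples have the same law, so both obey the complexity hypothesis almost surely. Thus

$$
\mathbb E_\sigma D\le2C_r\sqrt n.\tag{5}
$$

Flipping one sign changes $D$ by at most $4$, and this remains true after averaging $D$ over other signs. For $|a-b|\le4$ and $t>0$, the inequality $\cosh u\le e^{u^2/2}$ gives

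$$
\frac{e^{ta}+e^{tb}}2=e^{t(a+b)/2}\cosh\frac{t(a-b)}2\le e^{t(a+b)/2+2t^2}.\tag{6}
$$

Applying (6) to each sign in turn yields $\mathbb E_\sigma e^{tD}\le e^{t\mathbb E_\sigma D+2nt^2}$. With (5), we obtain

$$
\mathbb E\,e^{tZ}\le\mathbb E\,e^{tD(1,\dots,1)}=\mathbb E\,\mathbb E_\sigma e^{tD(\sigma)}\le e^{2tC_r\sqrt n+2nt^2}.\tag{7}
$$

The first step is Jensen's inequality, since $Z\le\mathbb E_{x'}D(1,\dots,1)$. The equality holds because exchanging $x_i$ with $x_i'$ preserves the joint law and has the effect of flipping $\sigma_i$.

Take $t=\sqrt{\log(K/\delta)/(2n)}$, so that $c_\delta\sqrt n=2C_r\sqrt n+4nt$. By (7) and Markov's inequality,

$$
\Pr(Z>c_\delta\sqrt n)\le e^{-2nt^2}=\delta/K.\qquad\square
$$

The proof of Theorem 1 is now complete. It does not use the remaining appendices.

## C Proof for Section 5

Recall that Theorem 2 charges round $k$ the amount $(1-\rho_k)+s_k+LW_1(\nu_k,\nu_{k-1})$ and adds $\varepsilon_K$ once.

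*Proof.* Work on the event of Lemma 1. The function $v_k(x)=\min_j\ell(h_k(x),j)$ is $L$-Lipschitz and takes values in $[0,1]$. Put

$$
P_0=\mathcal E_{\mu_0}(h_0),\qquad P_k=(1-\rho_k)+\widehat{\mathcal E}_k(h_k)\quad(k\ge1).
$$

Then $\mathbb E_{\nu_k}v_k\le P_k$ for every $k\ge0$, because $v_k$ is at most $1$ and at most the loss of $h_k$ at any label. By Assumption 1, and by integrating the Lipschitz inequality for $v_{k-1}$ over couplings,

$$
\widehat{\mathcal E}_k(h_{k-1})=\mathbb E_{\nu_k}[\mathsf A_kv_{k-1}]\le\mathbb E_{\nu_k}v_{k-1}\le P_{k-1}+LW_1(\nu_k,\nu_{k-1}).
$$

Together with (2), this gives

$$
P_k-P_{k-1}\le(1-\rho_k)+s_k+LW_1(\nu_k,\nu_{k-1}).
$$

Sum over $k$, and use $\mathcal E_{\mu_K}(h_K)\le(1-\rho_K)+\overline{\mathcal E}_K(h_K)\le P_K+\varepsilon_K$. □

## D Variants of the Sampling Hypotheses

Under either variant below, Lemma 1 holds with the original constant $C_\delta$, and therefore so do both theorems. We keep the notation of Appendix B and write $\beta=\log(K/\delta)$.

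**Complexity bounded only on the observed sample.** Drop the almost-sure bound on $\widehat{\mathfrak R}_k$. For a sample $x=(x_1,\dots,x_n)$, let $R(x)$ be $n$ times its empirical complexity. Let $x^\sigma$ have $i$th entry $x_i$ if $\sigma_i=1$ and $x_i'$ otherwise.

The mean $\mathbb E_\sigma D$ is invariant under exchanges $x_i\leftrightarrow x_i'$. Splitting the supremum as in (5) therefore gives $\mathbb E_\sigma D\le R(x^\tau)+R(x^{-\tau})$ for every sign vector $\tau$. Averaging over $\tau$ shows that $F(\sigma)=D(\sigma)-2R(x^\sigma)$ satisfies $\mathbb E_\sigma F\le0$.

Changing one point changes $R$ by at most $1$, so flipping one sign changes $F$ by at most $6$. The argument for (7), applied to $F$, gives $\mathbb E\,e^{t(Z-2R(x))}\le e^{9nt^2/2}$. Markov's inequality with $t=\sqrt{2\beta/(9n)}$ then yields

$$
Z/n\le2\widehat{\mathfrak R}_k+6\sqrt{\beta/(2n)}
$$

with probability at least $1-\delta/K$. The right side is at most $C_\delta/\sqrt n$ whenever the observed complexity is at most $C_r/\sqrt n$.

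**Percentile threshold from the same batch.** Keep the hypotheses of Theorem 1. Suppose that the score has no atoms and that the threshold is the $n$th largest score in the batch, with $n$ fixed in advance. Condition also on the point attaining the threshold. This fixes $\mathsf A_k$, and the other $n-1$ accepted points are i.i.d. from $Q_k$.

The threshold point contributes at most $2$ to $Z$. Deleting it does not increase the unnormalized Rademacher average, by Jensen's inequality in its sign. Applying (5)–(7) to the other points therefore gives $Z\le2+c_\delta\sqrt n$ with probability at least $1-\delta/K$. Finally, $c_\delta+2\le C_\delta$, because the Cauchy–Schwarz inequality gives

$$
\sqrt{8\beta}+2\le\sqrt{8\beta}+\sqrt{10\log2}\le\sqrt{18(\beta+\log2)}.
$$
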